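# Extensive-Form Perfect Equilibrium Computation in Two-Player Games under Adaptive and Simultaneous Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina and Gatti proved that finding an Extensive-Form Perfect Equilibrium (EFPE) of a two-player game with perfect recall is PPAD-complete. Their equilibrium withstands one perturbation, fixed in advance. We lift both restrictions. An arbitrary polynomial-time challenger observes an *invariant* of the equilibrium and then names $k$ polynomial perturbations. An invariant is an efficiently computable feature that is constant on connected sets of Nash equilibria, such as the outcome in a game with finitely many equilibrium outcomes. The task is to find an exact EFPE for each named perturbation, all with the observed value of the invariant.

We show that this task is polynomial-time equivalent to a version of End-of-Line with $k$ graphs. For $k=1$ it is PPAD-complete, which contains the PPAD-completeness theorem of Farina and Gatti. For polynomially many perturbations it lies in $\mathsf{PPA}_p$ for every prime $p$. Already for $k=2$, the equivalent graph problem has no efficient black-box reduction to End-of-Line.

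## Introduction

A Nash equilibrium of a game tree can rest on threats that no player would carry out. Selten (1975) addressed this by forcing every action to be played with a small probability and letting these probabilities vanish. The limits are the Extensive-Form Perfect Equilibria (EFPEs). Farina and Gatti (2017) showed that, for a given perturbation, finding an EFPE of a two-player game is PPAD-complete, and is in FP if the game is zero-sum.

Two-player PPAD-completeness is also known for quasi-perfect equilibria (Miltersen and Sørensen 2010), quasi-proper equilibria (Hansen and Lund 2021) and normal-form proper equilibria (Zhang et al. 2026). Ganzfried (2026) computes extensive-form proper equilibria of zero-sum games, and Etessami (2021) treats approximation with more players. In all these works mistakes follow one rule, either a fixed perturbation or a ranking by payoff.

The theory of strategic stability asks for more. Forward-induction arguments decide which mistakes are plausible *after* looking at the proposed outcome (Cho and Kreps 1987). Stable outcomes must withstand *many* perturbations (Kohlberg and Mertens 1986; Dilmé 2024). The closest algorithmic work is by Wilson (1992), who finds a component of equilibria of a bimatrix game that withstands a finite family of perturbations. His method gives no membership in a class of total NP search problems (see the Appendix).

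We determine the complexity of EFPE computation under both demands. The perturbations may depend on any efficiently computable invariant, that is, any feature constant on connected components of Nash equilibria. The main example is the outcome, which is an invariant for generic payoffs. The table summarizes the results for two-player general-sum games, with $(*)$ marking our contributions.

| Perturbations | Complexity |
|---|---|
| One, fixed in advance | PPAD-complete |
| One, chosen from an invariant | PPAD-complete $(*)$ |
| $k$, sharing an invariant with polynomially many values | PPAD-complete $(*)$ |
| $k$, sharing any invariant | Equivalent to $k$-Aligned-Ends; in $\mathsf{PPA}_p$ for all primes $p$ $(*)$ |

Two further results are of independent interest. First, in games with finitely many equilibrium outcomes, finding an EFPE that passes the equilibrium-dominance test of forward induction is PPAD-complete. Second, 2-Aligned-Ends lies outside PPAD in the black-box model. An oracle separating $\bigcap_p\mathsf{PPA}_p$ from PPAD was already known (Göös et al. 2020); here the separating problem comes from equilibrium refinement.

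The zero-sum bound is unchanged. There the equilibria form a convex set, so every invariant is constant and $k$ runs of the algorithm of Farina and Gatti suffice. All omitted proofs are in the Appendix.

## Preliminaries

Throughout, $\Gamma$ is an explicitly given two-player game with perfect recall, rational payoffs and positive rational chance probabilities. Its set of actions is $A$, and each action belongs to one information set. The *outcome* of a profile is the induced distribution on terminal nodes.

We use the sequence form (von Stengel 1996). Let $d=|A|+2$ be the total number of sequences. A profile of realization plans is a vector $r=(r_1,r_2)\in[0,1]^d$ with $Fr=f$, where $F$ has full row rank. With payoff matrices $U_1,U_2$, put $Ur=(U_1r_2,\,U_2^\top r_1)$. Norms are Euclidean, and payoffs are scaled so that $\|U\|\le1$.

For $l\in[0,1/d]^A$, let $R(l)$ be the unit lower triangular matrix of Farina and Gatti. It fixes the coordinates of the empty sequences and satisfies $(R(l)r)(qa)=r(qa)-l(a)r(q)$. Define
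$$X(l)=\{r: Fr=f,\ R(l)r\ge0\},$$
$$E(l)=\{r\in X(l): (y-r)^\top Ur\le 0\ \text{ for all } y\in X(l)\}.$$
Thus $E(0)$ is the set of Nash equilibria of $\Gamma$. If $l>0$ and $r\in E(l)$, the behavioral profile $\pi(a)=r(qa)/r(q)$ is an equilibrium of the agent form under the constraints $\pi\ge l$. This holds because a deviation of an agent is also a deviation of its player.

**Definition 1.** A *scheme* $\lambda$ of size $D$ assigns to each action a nonzero integer polynomial in $\epsilon$. Each polynomial has no constant term, a positive lowest coefficient, degree at most $D$, and coefficients of absolute value at most $2^D$. A profile $\pi$ is a *$\lambda$-EFPE* if it is the limit, as $\epsilon\downarrow0$, of the behavioral profiles of some $r(\epsilon)\in E(\lambda(\epsilon))$.

Every $\lambda$-EFPE is an EFPE in Selten's sense.

**Definition 2.** An *invariant* is a map $\varphi$ from $E(0)$ to strings that is constant on connected components. A *challenger* is a map $C$ from strings to $k$-tuples of schemes of size $D$.

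A constant map is an invariant of every game. The outcome is an invariant whenever there are finitely many equilibrium outcomes. For each tree, this holds for all payoffs outside a null set (Kreps and Wilson 1982).

**Definition 3 ($k$-EFPE).** Given $\Gamma$, $\varphi$ and $C$, find rational profiles $\pi^1,\dots,\pi^k$ with a common value $o$ of $\varphi$, such that $\pi^j$ is a $\lambda^j$-EFPE for $(\lambda^1,\dots,\lambda^k)=C(o)$.

The numbers $k$ and $D$ are given in unary. The maps $C$ and $\varphi$ (the latter on rational equilibria) are given as algorithms, clocked by a fixed polynomial in the lengths of the instance and the argument. That $\varphi$ is an invariant is a promise. A reduction must turn every solution of the target instance into a solution of the original one. The problem of Farina and Gatti is the case $k=1$ with $\varphi$ constant.

**Example 1.** Player 1 chooses Out, $T$ or $B$, and Out pays $(2,2)$. Otherwise player 2 chooses $L$ or $R$ without seeing the move. The pair $(T,L)$ pays $(3,1)$, the pair $(B,R)$ pays $(1,3)$, and the other pairs pay $(0,0)$.

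Out is an EFPE outcome for the uniform scheme $\lambda\equiv\epsilon$. A challenger who sees Out can note that $B$ never pays player 1 as much as 2, and give $B$ the perturbation $\epsilon^2$. Player 2 then prefers $L$, so player 1 prefers $T$, and Out is eliminated.

**Example 2.** The promise on $\varphi$ cannot be dropped. Chance gives player 1 a bit, after which she may err at cost 1. Player 2, seeing nothing, guesses the bit, and earns 1 if the guess is right and player 1 erred. In the limit he guesses the bit whose error is more likely. So two schemes can have no EFPE outcome in common.

The *excess* of a vertex in a directed multigraph is its in-degree minus its out-degree. An *End-of-Line graph* is given by circuits $S,P$ and a vertex $s$. It has an edge $u\to v$ when $S(u)=v$, $P(v)=u$ and $v\notin\{u,s\}$. The *sign* of a vertex is its excess, increased by 1 for $s$. Signs lie in $\{-1,0,1\}$ and sum to 1. An *end* is a vertex of nonzero sign, and finding one is PPAD-complete (Papadimitriou 1994).

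For a prime $p$, the following problem is in $\mathsf{PPA}_p$ (Hollender 2021): given a directed graph by adjacency circuits, and a vertex whose excess is not divisible by $p$, find another such vertex. Parallel edges and polynomial degrees can be removed by subdividing edges and splitting vertices. The class $\mathsf{PPA}_2$ is PPA.

## Extensive-Form Perfect Equilibria and Fixed Points

An adaptive perturbation does not define a single linear complementarity problem, so we work with fixed points. For $x\in[0,1]^d$, let $g_l(x)$ be the projection of $x+Ux$ onto $X(l)$. The fixed points of $g_l$ are exactly $E(l)$, and $g_l(x)-x$ is 3-Lipschitz. On rational data, $g_l$ is computable exactly in polynomial time by convex quadratic programming (Kozlov, Tarasov, and Khachiyan 1980).

We call a positive rational *explicit* if it can be computed in polynomial time. The first two lemmas use standard polyhedral arguments; compare Etessami and Yannakakis (2010).

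**Lemma 1.** Given $\Gamma$ and a unary bound on the bit length of $l$, there is an explicit $K\ge1$ with the following property. If $\|g_l(x)-x\|\le\zeta\le K^{-2}$, then some $r\in E(l)$ satisfies $\|r-x\|\le K\sqrt\zeta$. For rational $x$, such an $r$ can be computed in polynomial time.

**Lemma 2.** There is an explicit $\Delta\le1$ such that any two points of $E(0)$ at distance less than $\Delta$ lie in the same component.

**Lemma 3.** If all entries of $l$ are at most $\eta\le1/d$, then $\|g_l(x)-g_0(x)\|\le2d^2\sqrt\eta$ for all $x\in[0,1]^d$.

The next lemma is the negligible-perturbation argument of Farina and Gatti, made uniform over schemes. As in Ganzfried (2026), limits are taken on behavioral probabilities.

**Lemma 4.** Given $\Gamma$, $D$ and a rational $\eta\in(0,1/d]$, there is an explicit $\epsilon^*$ such that every scheme $\lambda$ of size $D$ satisfies the following.

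1. We have $0<\lambda(\epsilon)\le\eta$ for $0<\epsilon\le\epsilon^*$.
2. From any rational $r\in E(\lambda(\epsilon^*))$, a rational $\lambda$-EFPE can be computed in polynomial time. Its realization plan lies in $E(0)$ and is joined to $r$ by a path inside $\bigcup_{0\le\epsilon\le\epsilon^*}E(\lambda(\epsilon))$.

## Aligned End-of-Line Problems

This section does not depend on games. We first define the combinatorial problem that captures $k$-EFPE.

**Definition 4 ($k$-Aligned-Ends).** The input consists of End-of-Line graphs $G_1,\dots,G_k$ on $\{0,1\}^n\times\{0,1\}^n$ with the same vertex $s$. The *region* of a vertex is its first component. The graphs have the same edges between different regions; we enforce this by discarding any such edge that is not in all of them. The task is to find one end of each graph, all in the same region.

For $k=1$ this is End-of-Line. In general a solution exists because the signs in a region have the same sum in every graph, and this sum is nonzero for some region.

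**Theorem 1.** For every prime $p$, $k$-Aligned-Ends is in $\mathsf{PPA}_p$, even when $k$ is part of the input.

*Proof.* Let $\chi_j(v)$ be the sign of $v$ in $G_j$, and put $\chi_0=0$. For $1\le j<k$, let $H_j$ consist of the edges of $G_{j+1}$ and the reversed edges of $G_j$, keeping only edges inside regions. The omitted edges cancel in pairs, so $H_j$ has excess $\chi_{j+1}-\chi_j$. We build a graph whose vertices carry the ends collected so far.

**Levels.** For $0\le j<k$, a *record* $u$ of level $j$ lists $p-1$ ends of each of $G_1,\dots,G_j$, in this order and all in one region. Repetitions are allowed. Its weight $\mathrm{wt}(u)$ is the product of the signs of its entries.

For the empty record, take a copy of $G_1$ and a new vertex $s^*$ with an edge to $s$. For each record $u$ of level $j\ge1$, take a copy of the part of $H_j$ in the region of $u$, reversed if $\mathrm{wt}(u)=-1$. At level $j$, the copy $(u,v)$ of $v$ has excess
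$$\mathrm{wt}(u)\chi_{j+1}(v)-\mathrm{wt}(u)\chi_j(v).\tag{1}$$

**Hubs.** Fix $1\le j<k$ and a record $u$ of level $j-1$. Consider the $p$-tuples of ends of $G_j$ that lie in one region, which must be the region of $u$ if $j>1$. Add a hub vertex for each class of such tuples under cyclic rotation.

For each tuple $(v_1,\dots,v_p)$ in the class, join the hub to $(uv_1\cdots v_{p-1},\,v_p)$. Orient this edge to cancel the second term of (1) at that vertex. If the tuple is $(v,\dots,v)$, also join the hub to $(u,v)$, oriented to cancel the first term of (1) there.

Since $p$ is prime, a nonconstant class has exactly $p$ tuples. They have the same product of signs, so their hub has excess $\pm p$. The hub of a constant tuple has excess $\mathrm{wt}(u)\big(\chi_j(v)-\chi_j(v)^p\big)$, which is divisible by $p$.

**Wrapping up.** Every nonzero term of (1) has been cancelled exactly once, except the first terms at level $k-1$. The vertex $s^*$ has excess $-1$. Any other vertex whose excess is not divisible by $p$ is therefore a pair $(u,v)$, with $u$ of level $k-1$ and $v$ an end of $G_k$. Such a pair contains a solution. Names and adjacency lists are computable in polynomial time. ∎

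A *black-box reduction with $q$ queries* builds an End-of-Line graph in which each successor, each predecessor, and the decoding of each end is determined by $q$ adaptive queries to the input circuits.

**Theorem 2.** For even $n$, every black-box reduction from 2-Aligned-Ends to End-of-Line needs $\Omega(2^{n/2})$ queries.

We also need a way to compare two Sperner colorings. Take Kuhn's triangulation of $[0,1]^d$ with grid step $1/m$. Its simplices are the lists $\sigma=(v_0,\dots,v_d)$ with $v_i=v_{i-1}+e_{\alpha(i)}/m$ for a permutation $\alpha$. The signs of these permutations give a coherent orientation $\mathrm{or}(\sigma)$.

Given any assignment $v\mapsto g(v)\in[0,1]^d$ on grid points, color $v$ with the least coordinate $i$ such that $v(i)>0$ and $g(v)(i)\le v(i)$. Use color 0 if there is none. We call the result a *coloring*. Color 0 implies $g(v)\ge v$. Color $i$ is absent from the face $x(i)=0$, and color 0 is absent from the face $x(i)=1$.

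For a list of $d+1$ colors, let $\mathrm{sgn}$ be its sign as a permutation, or 0 if a color repeats. Put $\chi_c(\sigma)=\mathrm{or}(\sigma)\,\mathrm{sgn}(c\sigma)$.

**Lemma 5.** For colorings $c,c'$, there is a directed multigraph $H(c,c')$ on the simplices with excess $\chi_{c'}-\chi_c$. Each edge joins two simplices across a facet whose vertices receive all $d+1$ colors from $c$ and $c'$ together. Adjacency lists are computable in polynomial time from the colorings.

*Proof.* For any $d+2$ colors, form the matrix whose columns are a 1 followed by the unit vector of each color. Its first row is the sum of the others. Expanding the determinant along that row shows that $\mathrm{sgn}$, extended linearly, vanishes on simplicial boundaries.

The prism operator
$$\mathcal P(v_0,\dots,v_n)=\sum_i(-1)^i(cv_0,\dots,cv_i,c'v_i,\dots,c'v_n)$$
satisfies $\partial\mathcal P\sigma=c'\sigma-c\sigma-\mathcal P\partial\sigma$ (Hatcher 2002, proof of Theorem 2.10). Applying $\mathrm{sgn}$ gives
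$$\chi_{c'}(\sigma)-\chi_c(\sigma)=\sum_{i=0}^d\mathrm{or}(\sigma)(-1)^i\,\mathrm{sgn}\,\mathcal P(\sigma\setminus v_i).$$
Each summand is an integer of absolute value at most $d$. It vanishes unless its facet receives all colors, so it vanishes on the boundary of the cube. By coherence, the two simplices sharing a facet give it opposite summands. Place that many parallel edges across the facet, directed into the simplex with the positive summand. ∎

## Computation of Extensive-Form Perfect Equilibria

We first reduce $k$-EFPE to the graph problem. Choosing a separate perturbation near each component is the idea behind the classical existence proofs for essential components (Kinoshita 1952; Kohlberg and Mertens 1986). We make it effective by reading the invariant off approximate equilibria.

**Lemma 6.** $k$-EFPE reduces in polynomial time to $k$-Aligned-Ends.

*Proof.* **Parameters.** Take $K_0$ from Lemma 1 for $l=0$, and $\Delta$ from Lemma 2. Put
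$$\zeta=\Big(\frac{\Delta}{4K_0}\Big)^2,\qquad\eta=\Big(\frac{\zeta}{8d^3}\Big)^2,$$
and take $\epsilon^*$ from Lemma 4. By Lemma 3, every scheme of size $D$ satisfies
$$\|g_{\lambda(\epsilon)}(x)-g_0(x)\|\le\frac{\zeta}{4d}\qquad(0\le\epsilon\le\epsilon^*).\tag{2}$$
Let $K_1$ be a constant of Lemma 1 valid for all the vectors $\lambda(\epsilon^*)$. Choose the grid so that simplices have diameter at most $\mu$, where $\mu\le\zeta/(4d)$ and $K_1\sqrt{3d\mu}\le\Delta/4$. All these numbers are explicit.

**Labels.** Call $x$ *near* if $\|g_0(x)-x\|\le\zeta$. By Lemma 1, a near point is within $\Delta/4$ of some $r\in E(0)$. Define its label as $\Lambda(x)=\varphi(r)$.

By Lemma 2, the label does not depend on the choice of $r$, and near points at distance less than $\Delta/2$ have equal labels. Hence $\Lambda$ is constant on connected sets of near points. For rational $x$, both nearness and the label are computable in polynomial time.

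**Colorings.** For $1\le j\le k$, define $c_j$ as follows. At a near grid point $v$, use $g_{\lambda^j(\epsilon^*)}(v)$, where $\lambda^j$ is the $j$-th scheme of $C(\Lambda(v))$. At other grid points use $g_0(v)$.

Let $c_0$ be the coloring of the constant map 0. It gives color 0 only to the origin. So exactly one simplex $\sigma_0$ receives all colors, namely the one starting at the origin with $\alpha=(d,\dots,1)$. Reversing the orientation if necessary, assume $\chi_{c_0}(\sigma_0)=1$.

Suppose the vertices of $\sigma$ receive all $d+1$ colors from $c_1,\dots,c_k$ together. By (2), coordinate $i$ of $g_0(v)-v$ is at least $-\zeta/(4d)$ at a vertex of color 0, and at most $\zeta/(4d)$ at a vertex of color $i$. Throughout $\sigma$, its absolute value is therefore at most $\zeta/(4d)+3\mu\le\zeta/d$. Thus
$$\text{all points of such a simplex are near and have the same label.}\tag{3}$$

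**Graphs.** The region of a simplex is the label of its first vertex if that vertex is near, and a special symbol $\bot$ otherwise. Let $G_j$ consist of $H(c_0,c_1)$, $H(c_1,c_j)$, and an edge into $\sigma_0$ from a new vertex $s$ in region $\bot$.

By Lemma 5, the excess of $\sigma$ in $G_j$ is $\chi_{c_j}(\sigma)$. By Lemma 5 and (3), every edge of $H(c_1,c_j)$ stays inside a region. So the edges between regions do not depend on $j$.

To obtain End-of-Line graphs, give every edge its own head and tail, in the regions of its original endpoints. At each simplex, match as many incoming heads as possible to outgoing tails, and join the matched pairs. The new edges stay inside regions. Ends occur only at simplices with $\chi_{c_j}\ne0$. Write the region as the first component of each vertex name, pad the names, and leave invalid names isolated.

**Decoding.** A solution gives simplices $\sigma_1,\dots,\sigma_k$ in one region, with $\sigma_j$ fully colored by $c_j$. By (3), all their points are near and have one label $o$. Let $(\lambda^1,\dots,\lambda^k)=C(o)$.

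Every vertex of $\sigma_j$ was colored using the same map $g_l$, with $l=\lambda^j(\epsilon^*)$. The colors and the Lipschitz bound give $\|g_l(v)-v\|\le3d\mu$ at any vertex $v$ of $\sigma_j$. Lemma 1 yields $r^j\in E(l)$ within $\Delta/4$ of $v$. By (2), $r^j$ is near, so its label is $o$.

Lemma 4 turns $r^j$ into a $\lambda^j$-EFPE $\pi^j$. By (2), the path in that lemma consists of near points, so the label stays $o$ along it. The path ends at a Nash equilibrium, whose label is its value of $\varphi$. Hence $\pi^j$ has invariant $o$ for every $j$. ∎

Algorithm 1 summarizes the procedure.

> **Algorithm 1.**
> 1. Compute $\epsilon^*$ and the grid from $\Gamma$ and $D$.
> 2. Build circuits for $G_1,\dots,G_k$ from $\varphi$ and $C$.
> 3. Find ends $\sigma_1,\dots,\sigma_k$ in a common region $o$, and compute $C(o)$.
> 4. Round each $\sigma_j$ to some $r^j\in E(\lambda^j(\epsilon^*))$.
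> 5. Return the behavioral limits $\pi^1,\dots,\pi^k$ given by Lemma 4.

The converse reduction needs neither adaptivity nor an unusual invariant.

**Lemma 7.** $k$-Aligned-Ends reduces in polynomial time to $k$-EFPE. The game constructed has finitely many equilibrium outcomes, the invariant is the outcome, and the schemes are fixed and linear in $\epsilon$. For $k=1$, every EFPE of the game decodes to an end.

We can now state the main result.

**Theorem 3.** For two-player games with perfect recall, $k$-EFPE is polynomial-time equivalent to $k$-Aligned-Ends, for $k$ fixed or given in unary. In particular:

1. 1-EFPE, with an arbitrary polynomial-time invariant and challenger, is PPAD-complete.
2. $k$-EFPE is PPAD-hard and lies in $\mathsf{PPA}_p$ for every prime $p$.
3. 2-EFPE is equivalent to a problem that has no black-box reduction to End-of-Line with polynomially many queries.

*Proof.* The equivalence is Lemmas 6 and 7. The three consequences follow from the PPAD-completeness of End-of-Line (take $k$ equal graphs for hardness), Theorem 1 and Theorem 2. ∎

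Adaptivity also restores PPAD membership for many perturbations when the invariant has few values.

**Corollary 1.** If $\varphi$ takes at most $N$ values, with $N$ given in unary, then $k$-EFPE is PPAD-complete.

*Proof.* Keep a table of the EFPEs found so far for each value $o$. Solve 1-EFPE with the challenger that returns the first scheme of $C(o)$ not yet answered for $o$. Each call adds an entry, so some value has $k$ entries after at most $N(k-1)+1$ calls. PPAD is closed under polynomial-time Turing reductions (Buss and Johnson 2012). Hardness holds for constant $\varphi$. ∎

Finally, we turn to forward induction. Fix an outcome, and an information set $h$ that it reaches with positive probability. Following the test of Cho and Kreps (1987), call an action at $h$ *equilibrium-dominated* if every terminal node after it pays the mover less than her expected payoff conditional on $h$. Call a node *plausible* if no equilibrium-dominated action precedes it.

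**Corollary 2.** For two-player perfect-recall games with finitely many equilibrium outcomes, the following problem is PPAD-complete. Find an EFPE supported by limit beliefs that are concentrated on plausible nodes at every information set containing one.

*Proof.* Let $\varphi$ be the outcome. The challenger assigns $\epsilon^d$ to equilibrium-dominated actions and $\epsilon$ to all others. Apply Theorem 3 with $k=1$.

The outcomes of the perturbed equilibria converge to the outcome that the challenger saw. For small $\epsilon$, each equilibrium-dominated action is therefore strictly suboptimal, and has probability exactly $\epsilon^d$. Implausible nodes have probability at most $\epsilon^d$, while plausible nodes have probability $\Omega(\epsilon^{d-2})$. The beliefs are bounded rational functions of $\epsilon$, so they converge, and their limits have the stated property. Hardness is the last claim of Lemma 7. ∎

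## Conclusion and Future Work

In two-player games, letting a polynomial-time challenger choose the perturbation from an invariant leaves EFPE computation PPAD-complete. Requiring one value of the invariant to withstand $k$ perturbations gives a problem equivalent to $k$-Aligned-Ends, which lies in every $\mathsf{PPA}_p$.

Our results cover polynomially many perturbations, not the full stability of Kohlberg and Mertens, and the separation from PPAD holds only in the black-box model. We leave open whether $k$-Aligned-Ends forms a strict black-box hierarchy in $k$.

## Appendix

### Discussion of (Wilson 1992)

Wilson's algorithm changes the perturbation while following a path of equilibria. The equilibria it collects lie in one component because the path joins them. Finding the endpoint of a prescribed homotopy path is PSPACE-complete in general (Goldberg, Papadimitriou, and Savani 2013), whereas a reduction to PPAD or PPA must accept an end of any path. This is why the vertices in Theorem 1 carry records, and why the unwanted ends that records create must be cancelled.

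### Omitted proofs

Let $Z(l)$ be the polyhedron of nonnegative vectors $z=(r,\tilde r,w,v^+,v^-)$ with
$$Fr=f,\qquad \tilde r=R(l)r,\qquad F^\top(v^+-v^-)-R(l)^\top w=Ur.$$
For $r\in X(l)$, linear programming duality gives
$$\max_{y\in X(l)}(y-r)^\top Ur=\min\{\tilde r^\top w: z\in Z(l)\text{ has first block }r\}.\tag{4}$$
Let $J$ contain one coordinate from each pair $\tilde r(q),w(q)$, and let $Z_J(l)$ be the face on which these coordinates vanish. By (4), $E(l)$ is the union of the projections of the faces $Z_J(l)$ to the first block.

**Proof of Lemma 1.** By Cramer's rule, an explicit $\theta\le1$ bounds from below all positive coordinates of vertices of $Z(l)$. Put $K=2d^3/\theta$ and $y=g_l(x)$.

For $y'\in X(l)$, the projection inequality is $(y'-y)^\top(x+Ux-y)\le0$. It gives $(y'-y)^\top Uy\le2\sqrt d\,\zeta\le d^2\zeta$. By (4), $y$ extends to some $z\in Z(l)$ with $\tilde r^\top w\le d^2\zeta$. Let $J$ pick the smaller coordinate of each pair. Then $\sum_{j\in J}z_j\le d^2\sqrt\zeta$.

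Write $z$ as a convex combination of vertices plus a recession direction. The direction is nonnegative and has first block zero. Vertices outside $Z_J(l)$ therefore have total weight at most $d^2\sqrt\zeta/\theta<1$. Dropping them and renormalizing gives a point of $Z_J(l)$ whose first block $r$ satisfies $\|r-y\|_\infty\le d^2\sqrt\zeta/\theta$. Hence $\|r-x\|\le K\sqrt\zeta$.

For rational $x$, one linear program finds $z$, and a second minimizes $\|r-y\|_\infty$ over $Z_J(l)$. ∎

**Proof of Lemma 2.** The $\ell_\infty$ distance between the projections of two nonempty faces $Z_J(0)$ and $Z_{J'}(0)$ is the value of a linear program of polynomial size. So it is either 0 or at least an explicit $\Delta\le1$ that does not depend on $J,J'$. Two equilibria at distance less than $\Delta$ therefore lie in intersecting convex subsets of $E(0)$. ∎

**Proof of Lemma 3.** Put $b=x+Ux$ and $y=g_0(x)$, and let $\pi$ be a behavioral profile for $y$. Replace $\pi(a)$ by $l(a)+(1-\sum_{a'}l(a'))\pi(a)$, where $a'$ ranges over the actions at the same information set. Each probability changes by at most $d\eta$. The resulting plan $y'\in X(l)$ thus satisfies $\|y'-y\|\le d^{5/2}\eta$.

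Since $X(l)\subseteq X(0)$, the projection inequality gives
$$\|g_l(x)-y\|^2\le\|b-g_l(x)\|^2-\|b-y\|^2\le\|b-y'\|^2-\|b-y\|^2.$$
Both distances on the right are at most $2\sqrt d$. So the right side is at most $4\sqrt d\,\|y'-y\|\le4d^3\eta$. ∎

**Proof of Lemma 4.** Clear denominators and write $Z(\lambda(\epsilon))=\{z\ge0:M(\epsilon)z=b\}$. The matrix has full row rank, because $F$ does and $R$ is invertible.

The minors of $[M(\epsilon)\mid b]$ and the entries of $\lambda$ are integer polynomials of polynomial degree. By the Leibniz formula, an explicit $V\ge1$, depending only on $\Gamma$ and $D$, bounds the sum of the absolute coefficients of each. Put $\epsilon^*=\eta/(2V)$. On $(0,\epsilon^*]$, the lowest term of any nonzero such polynomial dominates the others, so its sign is constant. Also $\lambda(\epsilon)\le V\epsilon\le\eta$. This proves the first claim.

Given $r$, use (4) to find a face $Z_J(\lambda(\epsilon^*))$ whose projection contains $r$. Compute a vertex of this face and a basis for it. By Cramer's rule and constancy of signs, the basic solution stays in $Z_J(\lambda(\epsilon))$ for all $\epsilon\in(0,\epsilon^*]$. Its first block $r(\epsilon)$ is a rational function, computable by interpolating determinants.

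The ratios $r(\epsilon)(qa)/r(\epsilon)(q)$ lie in $[0,1]$. Their limits therefore exist and can be read from the lowest coefficients. They form a $\lambda$-EFPE, whose plan $r(0)$ lies in $E(0)$ by Lemma 3. The required path is the segment from $r$ to $r(\epsilon^*)$, followed by the curve $r(\epsilon)$. ∎

**Proof of Theorem 2.** We use the Nullstellensatz method for black-box separations (Beame et al. 1998; Göös et al. 2022), in a self-contained form.

**Random instances.** Let $N=2^{n/2}$. Divide each of the regions $0,1,\dots,N$ into $N$ layers of $N$ vertices, with $s$ in the first layer of region 0.

For a nonnegative integer vector $t=(t_1,\dots,t_N)$ with $T=\sum_ot_o\le N$, take $T$ labeled paths, $t_o$ of them of kind $o$. A path of kind $o$ traverses the layers of region 0 and then those of region $o$. Independently in each layer, place the paths that visit it on uniformly random distinct vertices.

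Let $G_2$ be the union of the paths, with missing successors and predecessors encoded as loops. Let $G_1$ be $G_2$ without the edges inside regions $1,\dots,N$. We may assume that a query at a vertex reveals its neighbors in $G_2$.

**Probabilities are polynomials.** A list of answers at $q'$ vertices has an indicator of degree at most $2q'$ in the edge indicators. A set of edges can be present only if it forms disjoint path segments that respect the layers.

The probability that it is present is then a constant, independent of $t$, times the number of valid assignments of paths to segments. An assignment is valid if segments meeting region $o\ge1$ get paths of kind $o$, and segments sharing a layer get different paths. By inclusion–exclusion, this number is a polynomial in $t$ of degree at most the number of segments. It depends only on $T$ if all segments lie in region 0.

So the list of answers has a probability that is a polynomial of degree at most $2q'$. Polynomials of degree at most $N$ are determined by their values on our vectors $t$.

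**An identity.** Suppose a reduction uses $q$ queries, with $q'=5q+3<N/2$. For each vertex of its graph, compute the sign using $4q$ queries. If the sign is nonzero, decode the vertex, and query $s$ and the two output vertices.

The signs sum to 1. Multiply this identity by the indicator that a path uses $s$, and take expectations:
$$T/N=\sum_\kappa\pm\Pr\nolimits_t[\kappa].\tag{5}$$
Each $\kappa$ is a list of at most $q'$ answers that shows $s$ to be used and exhibits a solution. Discard the lists that never occur.

Every region has two consecutive layers not queried by $\kappa$. The answers before and after such a gap depend on different layers, so they are independent. There are two cases.

- *The solution is in region 0.* Then $\kappa$ shows a second used vertex in the first layer. The answers before a gap in region 0 have a probability that is a polynomial in $T$ vanishing at $T=1$. So $T-1$ divides $\Pr_t[\kappa]$.
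- *The solution is in region $o\ge1$.* Then $\kappa$ shows used vertices in both the first and the last layer of that region. Split $\kappa$ into the answers after a gap in region $o$ and the rest. Both probabilities vanish when $t_o=0$. So $t_o^2$ divides $\Pr_t[\kappa]$.

**Wrapping up.** Define a linear functional $\mathcal L$ on polynomials of degree at most $N$. It sends a product of $i$ distinct variables to $(N-i)!/N!$, and every other monomial to 0. It vanishes on multiples of $t_o^2$. A check on monomials gives $\mathcal L(Tg)=\mathcal L(g)$ whenever $\deg g<N$, so it also vanishes on multiples of $T-1$. Applying $\mathcal L$ to (5) gives $1/N=0$, a contradiction. ∎

**Proof of Lemma 7.** The planar layout is in the style of Chen and Deng (2009). The averaging step and the gate gadgets follow Daskalakis, Goldberg, and Papadimitriou (2009) and Chen, Deng, and Teng (2009). We place the computation off the equilibrium path and let the perturbation select the graph. Below, $\mathrm{clip}$ is truncation to $[0,1]$.

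**Vector fields.** Number the vertices $0,\dots,V-1$, where $V=2^{2n}$, so that $v$ has region $\lfloor v/2^n\rfloor$. Place $v$ at $p_v=(20v+10)(1+\mathrm i)$ in the square $[0,20V]^2\subset\mathbb C$.

Draw an edge $u\to v$ as a horizontal segment from $p_u$ followed by a vertical segment to $p_v$. In each graph, each row and each column carries at most one segment.

Write $\langle z\rangle=z/|z|$. For a segment from $a$ to $b$, define
$$\Theta_{ab}(z)=\exp\Big(\mathrm i\,\mathrm{clip}\big(2-\mathrm{dist}(z,[a,b])\big)\operatorname{Arg}\frac{z-b}{z-a}\Big).$$
The principal argument jumps only across the segment. The factor $\Theta_{ab}$ equals $\langle z-b\rangle/\langle z-a\rangle$ within distance 1 of the segment, and equals 1 beyond distance 2. Put
$$\Phi_j(z)=\langle p_s-z\rangle\cdot\min\Big\{1,\min_{v\text{ end of }G_j}|z-p_v|\Big\}\cdot\prod_{[a,b]\text{ in }G_j}\Theta_{ab}(z).$$

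The singular factors cancel at corners. At $p_v$, the exponent of $\langle z-p_v\rangle$ is the sign of $v$, and when it is nonzero the factor $|z-p_v|$ is present. Hence $\Phi_j$ extends to a Lipschitz function with an absolute constant. At most two segments affect any point, so $\Phi_j$ can be evaluated to constant accuracy in polynomial time.

The *strip* of region $o$ is the set where $20\cdot2^no+8\le\operatorname{Re}z\le20\cdot2^n(o+1)-8$. Three properties follow from the construction.

- If $|\Phi_j(z)|<1$, then $z$ is within distance 1 of an end of $G_j$.
- Outside the strips, all the $\Phi_j$ coincide and have modulus 1.
- On the boundary of the square, they all equal $\langle p_s-z\rangle$.

**Circuits.** We approximate each coordinate of $\Phi_j$ within $1/10$ by a circuit $\Psi_j$ with rational affine, max and min gates. Choose a constant dyadic grid step $\tau$ such that $\Phi_j$ varies by at most $1/50$ over distance $3\tau$.

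For each of the points $z+\nu\tau(1+\mathrm i)/100$, with $0\le\nu<100$, extract the bits of its grid cell using steep clipped gates. Simulate a Boolean circuit that evaluates $\Phi_j$ at a corner of that cell within $1/50$. Truncate the outputs to $[-1,1]$ and average them.

Extraction is exact unless a coordinate is within $\tau/300$ of a grid line, which affects at most two of the 100 points. The error is thus at most $2/50+4/100<1/10$.

For $t\in[0,1]^k$, define coordinatewise
$$\Psi^t=\max_j\big(\Psi_j-4(\max_it_i-t_j)\big).$$
This equals $\Psi_j$ if $t$ is the $j$-th unit vector, and it equals $\Psi_1$ for all $t$ if $k=1$. Wherever the $\Phi_j$ coincide, it is within $1/10$ of them in each coordinate.

Let $z$ be a fixed point of the map that projects $z+\Psi^t(z)$ onto the square. It is not on the boundary, because there $\Psi^t(z)$ has positive inner product with $p_s-z$. So $\Psi^t(z)=0$, and $z$ lies in a strip. Clipped gates therefore extract the bits $\beta_1,\dots,\beta_n$ of its region exactly. If $\Psi^t=\Psi_j$, then $z$ is within distance 1 of an end of $G_j$.

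All values in the circuit are bounded by an explicit $B$, and $\max(x,x')=x'+2B\,\mathrm{clip}((x-x')/(2B))$. So the fixed-point condition can be written as a system
$$y_g=\mathrm{clip}(L_g(y,t))\qquad(1\le g\le m)\tag{6}$$
with each $L_g$ affine. Its variables include the scaled coordinates of $z$ and the bits $\beta_i$.

**The game.** Chance independently and uniformly gives each player a private type. Every decision is binary. We name each agent by its probability of choosing 1.

- Player 1 has types $a_1,\dots,a_n$, types $e_0,\dots,e_k$, and type $x$. For $e_j$, action 1 is called Err. For $x$, it is called In. After In, chance privately and uniformly assigns her one of the roles $c_1,\dots,c_n,w_1,\dots,w_m$, and she moves again.
- Player 2 has types $b_1,\dots,b_n$, which always move and observe nothing. He also has types $y_1,\dots,y_m,t_1,\dots,t_k$, which move only after In or Err and observe nothing else.

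The game has perfect recall. Write $a\oplus b=a+b-2ab$. The expected payoffs are
$$u_1=-\sum_ia_i\oplus b_i-\sum_{j=0}^ke_j+xW_1,$$
$$u_2=-\sum_ia_i\oplus b_i+\sum_{j=1}^k(e_j-e_0)t_j+xW_2,$$
where
$$W_1=-\tfrac14+\sum_i\big(c_i\oplus b_i-2(c_i\oplus\beta_i)\big)+\gamma\sum_gw_g\big(L_g(y,t)-y_g\big),$$
$$W_2=-2\sum_ic_i\oplus b_i+\sum_g(2w_g-1)y_g.$$
The explicit constant $\gamma$ makes the last term of $W_1$ at most $1/8$ in absolute value. Each monomial of $u_1$ and $u_2$ is a constant multiple of the probability of a set of terminal nodes. So terminal payoffs realize these functions.

**Equilibria.** Call a Nash equilibrium *faithful* if each agent $c_i,w_g$ maximizes $W_1$ and each agent $y_g$ maximizes $W_2$. Every Nash equilibrium with $x>0$ is faithful. So is every EFPE, because $x>0$ in the perturbed games.

Consider a faithful equilibrium. If $L_g>y_g$, then $w_g=1$ and so $y_g=1$. If $L_g<y_g$, then $w_g=0$ and so $y_g=0$. Hence (6) holds, and every $\beta_i$ is 0 or 1. It follows that $c_i=\beta_i$, and that $W_1$ is within $1/8$ of $-\frac14+\sum_i|b_i-\beta_i|$.

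If $W_1>0$, then $x=1$. This forces $b_i=\beta_i$ for all $i$, and so $W_1<0$, a contradiction. Therefore $W_1\le0$ and $|b_i-\beta_i|\le3/8$. This forces $a_i=\beta_i$, and then $b_i=\beta_i$. Thus $W_1<0$ and $x=0$.

Every Nash equilibrium therefore has $x=0$. It also has $e_j=0$ for all $j$, and each pair $(a_i,b_i)$ equals $(0,0)$, $(1,1)$ or $(\frac12,\frac12)$. So there are at most $3^n$ equilibrium outcomes. In an EFPE, the outcome determines $\beta$, since $a=\beta$.

**Wrapping up.** Let $\lambda^j$ assign $3\epsilon$ to Err at $e_j$, $2\epsilon$ to Err at $e_0$, and $\epsilon$ to every other action. Err is always played with its minimum probability. So in a $\lambda^j$-EFPE, $t$ is the $j$-th unit vector, and $z$ identifies an end of $G_j$ in region $\beta$. If the $k$ profiles have the same outcome, these ends lie in the same region. For $k=1$ the value of $t$ is irrelevant, so every EFPE gives an end. ∎
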